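# Optimal Compression of Regularized Classification Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many bits are needed to store a high-dimensional classification objective with regularizer $\|x\|_p/k$ so that it can be evaluated at every $x$ within a factor $1\pm\varepsilon$. Let $N=k/\varepsilon$ and $\kappa=2p/(2-p)$. For $1\le p<2$ and dimension $d\ge N^\kappa$, the answer is $\Theta(N^{p+2}+N^{\kappa}\log(ed/N^{\kappa}))$. This holds for logistic, sigmoid, hinge and ReLU loss, among others. The second term is the cost of a single data point, so for $p\ge\sqrt5-1$ an entire distribution costs only a constant times as much as one point. For $p=2$ the answer is $\Theta(dN^2)$.

For $p=1$, our summary is a data set with signed weights and $O(k^3/\varepsilon^3)$ nonzero entries. Thresholding the optimal sample of Alishahi, Munteanu, Omlor and Phillips gives $\tilde O(k^3/\varepsilon^4)$ entries. For the three convex losses, we prove that nonnegative weights cannot improve on this beyond logarithmic factors, even with synthetic points.

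## 1 Introduction

Data reduction for linear classifiers replaces a large data set by a small object with nearly the same loss. Absorb the labels into the data vectors $a\in\mathbb R^d$, let $\mathcal P$ be their distribution, and scale them to Euclidean norm at most one. For a loss $g$, a parameter $k\in\mathbb N$ and $1\le p\le2$, the objective is

$$f(x)=f_0(x)+\frac{\|x\|_p}{k},\qquad f_0(x)=\int g(\langle a,x\rangle)\,d\mathcal P(a).$$

We want a summary of $\mathcal P$ that determines a function $\hat f_0$ with

$$\forall x\in\mathbb R^d:\qquad |\hat f_0(x)-f_0(x)|\le\varepsilon f(x).\tag{1}$$

Our four running examples are logistic loss $\ln(1+e^{-t})$, sigmoid loss $1/(1+e^t)$, hinge loss $\max\{0,1-t\}$ and ReLU loss $\max\{0,-t\}$.

**Classic related work.** For ReLU loss, $f_0$ is the support function of a zonoid. Bourgain, Lindenstrauss and Milman [BLM89] studied how many points are needed to approximate it. If $\mathcal P$ is a single point, then storing $f_0$ amounts to covering the Euclidean ball by balls of the dual norm of $\ell_p$. Schütt [Sch84] determined these covering numbers.

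**Contemporary related work.** Coresets for logistic regression were introduced in [MSSW18], and regularized versions were studied in [SPMIC20, MMR21, AP24]. Alishahi, Munteanu, Omlor and Phillips [AMOP26] proved that $\tilde\Theta(k/\varepsilon^2)$ samples are necessary and sufficient for the four examples when $p=1$, and $\Theta(k^2/\varepsilon^2)$ when $p=2$. These bounds do not involve $d$, but they count points, and each point has $d$ coordinates.

Bit complexity has been studied for the unregularized loss. Li, Wang and Woodruff [LWW21] proved a lower bound of $\tilde\Omega(d/\varepsilon^2)$ for sketching $\|Ax\|_1$. It was carried over to hinge loss by Andoni et al. [ABLMW20] and to logistic loss by Dexter, Drineas and Khanna [DDK24]. The last paper asks, in its unregularized setting, whether methods such as matrix sparsification can save space beyond coresets.

**This paper asks how large the whole summary must be, coordinates included.** We count bits, or nonzero entries, in place of points. For $p=1$ there is an easy baseline. Deleting all entries below $\varepsilon/k$ from the sample of [AMOP26] leaves $\tilde O(k^3/\varepsilon^4)$ entries. Both factors in this count, the number of points and the number of entries per point, are essentially optimal.

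We show that their product is also essentially optimal for data sets with nonnegative weights. General summaries save a factor of $1/\varepsilon$, and negative weights suffice to obtain this saving. We then find the optimal number of bits for every $p\in[1,2]$. Its exponent changes form at $p=\sqrt5-1$.

**Further related work.** Our estimator uses the multilevel Monte Carlo method of Heinrich [Hei98] and Giles [Gil08], which was recently combined with least-squares sketching in [HGN26]. For $p>1$ we encode points by signs of Gaussian projections, as in [Cha02, PV13]. Entrywise sparsification for spectral approximation goes back to [AM07]. The sketch of Tai et al. [TSBV18] stores the heavy weights of a trained classifier, whereas ours stores the objective.

## 2 Sketches, algorithms, and applications

**The model.** A *sketch* encodes $\mathcal P$ as a bit string, from which a decoder computes a function satisfying (1). Running time is unrestricted. Our upper bounds hold for deterministic sketches. Our lower bounds also allow free shared randomness and failure probability $1/3$.

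**The algorithm for $p=1$.** Let $\gamma=2^{-T}$ be a small constant multiple of $\varepsilon/k$. For data in the unit ball, proceed as follows.

1. Keep the $\gamma^{-2}$ coordinates with the largest second moments.
2. For each level $l=0,\dots,T-1$, draw $n_l=(l+1)^52^l/\gamma$ points.
3. Insert each point twice. The first copy is rounded toward zero to multiples of $2^l\gamma$ and has weight $1/n_l$. The second is rounded to multiples of $2^{l+1}\gamma$ and has weight $-1/n_l$. On the last level, omit the second copy.

Thus many points are stored coarsely, and a few precise points correct the resulting bias.

**One sketch for all convex losses.** For data in the unit ball, the stored string does not depend on $g$. It serves all convex $1$-Lipschitz losses simultaneously, with the purely additive error $\varepsilon\|x\|_p/k$.

**Unbounded data.** For the four examples it suffices that $\mathbb E\|a\|_2\le1$. As in [AMOP26], one then samples roughly in proportion to $1+\|a\|_2$.

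**Scope.** The decoded function need not be convex, and we do not claim that it can be minimized efficiently. Our bounds are tight in high dimension. For smaller $d$, the upper bounds still apply after padding with zeros, but they need not be tight.

## 3 Our results

Throughout, $N=k/\varepsilon$ and $\kappa=2p/(2-p)$. The loss is any nonnegative, nonconstant Lipschitz function whose derivative has bounded variation. Constants depend only on $g$ and $p$, and $\varepsilon$ is below a sufficiently small constant. Table 1 summarizes the bit bounds.

| Regularizer | Dimension | Optimal number of bits |
|---|---|---|
| $p=1$ | $d\ge N^2$ | $N^3+N^2\log(ed/N^2)$ |
| $1<p<\sqrt5-1$ | $d\ge N^\kappa$ | $N^{p+2}+N^\kappa\log(ed/N^\kappa)$ |
| $\sqrt5-1\le p<2$ | $d\ge N^\kappa$ | $N^\kappa\log(ed/N^\kappa)$ |
| $p=2$ | $d\ge N^2$ | $dN^2$ |

*Table 1. Every entry is tight up to a constant factor.*

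### 3.1 Upper bounds

**Few bits.** For $p<2$, the dimension enters only through the names of the retained coordinates.

**Theorem 3.1.** For $1\le p<2$ and $d\ge N^\kappa$, there is a sketch with

$$O\big(N^{p+2}+N^\kappa\log(ed/N^\kappa)\big)$$

bits. For $p=2$ and $d\ge N^2$, there is a sketch with $O(dN^2)$ bits.

**Few entries.** For $p=1$, the sketch is itself a sparse weighted data set.

**Theorem 3.2.** Let $p=1$. For every $d$ and $\mathcal P$, there are vectors $\tilde a_i$ and real weights $w_i$ such that $\hat f_0(x)=\sum_iw_i\,g(\langle\tilde a_i,x\rangle)$ satisfies (1). The vectors use $O(k^2/\varepsilon^2)$ coordinates and have $O(k^3/\varepsilon^3)$ nonzero entries in total.

### 3.2 Lower bounds

**Arbitrary sketches.** Both terms of Theorem 3.1 are necessary.

**Theorem 3.3.** For every loss as above, the bounds of Theorem 3.1 are optimal up to constant factors, already for data in the unit ball. For $p<2$, the term $N^\kappa\log(ed/N^\kappa)$ is necessary even if $\mathcal P$ is a single point.

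We have $p+2\le\kappa$ exactly when $p\ge\sqrt5-1$. Hence, for $\sqrt5-1\le p<2$, a single point is already a worst-case input up to a constant factor.

**Nonnegative weights.** Theorem 3.2 needs its negative weights.

**Theorem 3.4.** Let $p=1$, and let $g$ be the logistic, hinge or ReLU loss. There is a distribution on the unit ball in dimension $O(k^2/\varepsilon^2)$ with the following property. If $\hat f_0(x)=\sum_iw_i\,g(\langle\tilde a_i,x\rangle)$ satisfies (1), with $w_i\ge0$ and arbitrary vectors $\tilde a_i$, then the total number of nonzero entries of these vectors is

$$\Omega\left(\frac{k^3}{\varepsilon^4\log^6(1/\varepsilon)}\right).$$

This matches the thresholded sample of Section 1 up to logarithmic factors.

## 4 Technical overview

### 4.1 Upper bounds

Every loss we consider is a combination of a linear function and shifted absolute values. The task therefore reduces to estimating $\mathbb E|\langle a,x\rangle-b|$ within $\gamma\approx1/N$, for all $b$ and all $\|x\|_p\le1$.

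A point can be stored with about $\theta^{-2}$ bits so that its margins are typically correct within $\theta$. We telescope over the dyadic precisions $\gamma\le\theta\le1$ and estimate each difference from a separate sample.

The main step bounds the error of one difference uniformly in $x$. The difference has size about $\theta$. The margins have metric entropy $O(\eta^{-p})$ at scale $\eta$, with no dependence on the dimension or the sample size. Chaining only below scale $\theta$ gives error about $\theta^{1-p/2}/\sqrt n$ from $n$ points. A level therefore costs about

$$\frac{\theta^{2-p}}{\gamma^2}\cdot\theta^{-2}=\gamma^{-2}\theta^{-p}$$

bits, and the finest level dominates with $\gamma^{-p-2}$. The encoding errors must also average out in the dual norm, which produces the term $\gamma^{-\kappa}$.

### 4.2 Lower bounds

For the term $N^{p+2}$, we give each of about $N^p$ points one private coordinate and about $N^2$ small signed entries. The private coordinates let a query move each margin to a place where $g$ has one of two different slopes. The objective then reveals subset sums of every column of signs.

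For Theorem 3.4, we use $k$ copies of a Boolean cube with about $\varepsilon^{-2}$ vertices, following the instance of [LWW21]. These force any nonnegative summary to spread its mass over about $k/\varepsilon^2$ points. We then append about $k^2/\varepsilon^2$ constant columns. Without cancellation, each of these columns must be nonzero on most of the mass.

## A Preliminaries

### A.1 Setting and assumptions

Write $B_p$ for the unit ball of $\ell_p^d$, $q$ for the conjugate exponent of $p$, and $g_0=g-g(0)$. For a set $J$ of coordinates, $u_J$ is $u$ with all other coordinates set to zero. The variables $\xi_i$ are independent standard Gaussians. We assume:

- **[A1]** The loss $g$ is nonnegative, nonconstant and Lipschitz, and $g'$ has bounded variation.
- **[A2]** Either $\|a\|_2\le1$ almost surely, or $\mathbb E\|a\|_2\le1$ and $g$ is one of the four examples.

Fix $\gamma=2^{-T}$ with $T\ge1$. For $0\le l\le T$, put

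$$\theta_l=2^l\gamma,\qquad\gamma_l=\frac{\gamma}{(l+1)^2}.$$

Note that $T\theta_l=(l+(T-l))2^{-(T-l)}\le l+1$.

### A.2 Reduction to a single loss

We first move the data into the unit ball, using the norm sampling and the loss decomposition of [AMOP26].

**Lemma A.1.** There are $S\in[1,3]$ and a random pair $(u,\tau)\in B_2\times\{2^0,\dots,2^{-T}\}$ such that $\Phi(x)=\mathbb E[\tau g_0(\langle u,x\rangle/\tau)]$ satisfies

$$|f_0(x)-g(0)-S\Phi(x)|\le6\gamma k\,f(x)\qquad\text{for all }x.$$

*Proof.* For data in the unit ball, take $u=a$ and $S=\tau=1$. The error is then zero.

Otherwise, let $s(a)$ be the least power of two that is at least $\max\{1,\|a\|_2\}$, and let $S=\mathbb Es(a)\le3$. Draw $a$ with density $s/S$ relative to $\mathcal P$. Put $u=a/s(a)$ and $\tau=\max\{1/s(a),\gamma\}$. With $1/s(a)$ in place of $\tau$, the error would again be zero.

Each of the four examples satisfies $|g_0-h|\le g(0)$ for a positively homogeneous $h$, namely $h=0$ for sigmoid loss and $h=\mathrm{ReLU}$ otherwise. Thus $|\tau' g_0(t/\tau')-h(t)|\le\gamma g(0)$ whenever $0<\tau'\le\gamma$. The error is therefore at most $2S\gamma g(0)$. Finally, these losses are $1$-Lipschitz, so

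$$f(x)\ge\max\{0,g(0)-\|x\|_2\}+\|x\|_2/k\ge g(0)/k.\qquad\blacksquare$$

Let $\phi_b(t)=|t-b|-|b|$, and let $[b]$ denote $b$ clipped to $[-1,1]$. For $|t|\le1$ we have $\phi_b(t)=\phi_{[b]}(t)$ and $\phi_{-1}(t)=t$. Define

$$F(x,b)=\mathbb E\,\phi_{[\tau b]}(\langle u,x\rangle),\qquad x\in B_p,\quad b\in[-\infty,\infty].$$

**Lemma A.2.** Given $\hat F$ with $\|\hat F-F\|_\infty=O(\gamma)$, and given $S$ within $\gamma$, one can compute $\hat f_0$ with $|\hat f_0-f_0|\le O(\gamma k)f$.

*Proof.* Let $\mu$ be the finite signed measure $g''/2$, and let $\beta=(g'(\infty)+g'(-\infty))/2$. Comparing derivatives and values at zero gives

$$g_0(t)=\beta t+\int\phi_b(t)\,d\mu(b).$$

For $\rho=\|x\|_p>0$, it follows that

$$\Phi(x)=\rho\left(\beta F(x/\rho,-\infty)+\int F(x/\rho,b/\rho)\,d\mu(b)\right).\tag{2}$$

Insert $\hat F$ and the approximate value of $S$ into $g(0)+S\Phi(x)$. Since $|F|\le1$, this changes the value by

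$$O(\gamma)\,(|\beta|+|\mu|(\mathbb R))\,\rho=O(\gamma k)f(x).$$

Now apply Lemma A.1. $\blacksquare$

For convex $g$, the quantity $|\beta|+|\mu|(\mathbb R)$ equals the Lipschitz constant. This gives the simultaneous guarantee stated in Section 2.

### A.3 Removing randomness

**Lemma A.3.** Suppose an encoding with shared randomness uses $m$ bits and, on every input, recovers $F$ within $\eta$ with probability at least $2/3$. Then a deterministic encoding with $m+1$ bits recovers $F$ within $2\eta$.

*Proof.* Consider $M$ possible functions $F$ at pairwise distance greater than $2\eta$. Some fixing of the randomness succeeds on at least $2M/3$ of them, and these receive distinct strings. Thus $M\le2^{m+1}$. A maximal separated family is a $2\eta$-net, and we store the index of a nearby member. $\blacksquare$

## B The multilevel estimator

### B.1 Bounding the covering numbers

The first lemma is Talagrand's translation argument for the dual Sudakov inequality [LT91, Section 3.3], applied to a different product measure.

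**Lemma B.1.** Let $Z$ have independent coordinates with density proportional to $e^{-|t|^p}$. For every seminorm $\|\cdot\|$, the ball $B_p$ has an $\eta$-net of size at most $2\exp\big((4\mathbb E\|Z\|/\eta)^p\big)$.

*Proof.* We may assume $M=\mathbb E\|Z\|>0$. The symmetric set $A=\{z:\|z\|\le2M\}$ has probability at least $1/2$. For $p\le2$,

$$\tfrac12\big(\|z+y\|_p^p+\|z-y\|_p^p\big)\le\|z\|_p^p+\|y\|_p^p.$$

Symmetry of $A$ and convexity of the exponential therefore give $\Pr(Z\in y+A)\ge\frac12e^{-\|y\|_p^p}$.

If points $x_i\in B_p$ are pairwise more than $\eta$ apart, the sets $(4M/\eta)x_i+A$ are disjoint. Summing their probabilities bounds the size of a maximal separated set. $\blacksquare$

For $p=1$, the bound on the margins in the next lemma also follows from [BP90].

**Lemma B.2.** Fix $u_1,\dots,u_n\in B_2$ and $\tau_1,\dots,\tau_n>0$, and equip $\mathbb R^n$ with the norm $\|\cdot\|_2/\sqrt n$. The set of vectors $([\tau_ib])_i$ has an $\eta$-net of size at most $1+4/\eta^2$. The set of vectors

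$$\big(\langle u_i,x\rangle-[\tau_ib]\big)_i,\qquad x\in B_p,\quad b\in[-\infty,\infty],$$

has an $\eta$-net of size $\exp(O(\eta^{-p}))$, for every $\eta>0$.

*Proof.* The vectors $([\tau_ib])_i$ lie in $[-1,1]^n$ and increase coordinatewise with $b$. The squared distance between two of them is therefore at most twice the difference of their coordinate means. Splitting the range of the means into intervals of length $\eta^2/2$ proves the first claim.

For the second claim, apply Lemma B.1 to the seminorm given by $\|x\|^2=\frac1n\sum_i\langle u_i,x\rangle^2$. Here $\mathbb E\|Z\|^2\le\mathbb EZ_1^2=O(1)$. Combining the two nets at radius $\eta/2$ proves the claim for $\eta<4$. For $\eta\ge4$, one point suffices. $\blacksquare$

### B.2 Bounding the error of one level

Let $z$ be a square-integrable random vector, jointly distributed with $(u,\tau)$. It represents the error made in encoding $u$. Put

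$$\Delta(x,b)=\phi_{[\tau b]}(\langle u+z,x\rangle)-\phi_{[\tau b]}(\langle u,x\rangle).$$

Subscripts $i=1,\dots,n$ denote independent copies.

**Lemma B.3.** Let $1\le p<2$ and $\lambda>0$. Define

$$W=\mathbb E\Big\|\frac1n\sum_i\xi_iz_i\Big\|_q,\qquad R=\sup_{x\in B_p}\mathbb E\big(|\langle z,x\rangle|-\lambda\big)_+.$$

Then

$$\mathbb E\sup_{x\in B_p,\,b}\Big|\frac1n\sum_i\Delta_i(x,b)-\mathbb E\Delta(x,b)\Big|=O\Big(\frac{\lambda^{1-p/2}}{\sqrt n}+W+R\Big).\tag{3}$$

*Proof.* Write $t_i=\langle u_i,x\rangle-[\tau_ib]$. Let $\bar z_i$ be $\langle z_i,x\rangle$ clipped to $[-\lambda,\lambda]$, and let $\bar\Delta_i=|t_i+\bar z_i|-|t_i|$. Then

$$|\Delta_i-\bar\Delta_i|\le r_i(x):=\big(|\langle z_i,x\rangle|-\lambda\big)_+.$$

Symmetrization and contraction (Lemma E.1) give $\mathbb E\sup_x\frac1n\sum_ir_i(x)\le R+O(W)$. Replacing $\Delta$ by $\bar\Delta$ thus changes the left side of (3) by $O(R+W)$.

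By symmetrization, it remains to bound $n^{-1/2}\,\mathbb E\sup|X|$, where

$$X_{x,b}=n^{-1/2}\sum_i\xi_i\bar\Delta_i(x,b).$$

Condition on the sample. Since $X_{0,b}=0$, we have $\mathbb E\sup|X|\le2\mathbb E\sup X$.

The map $t\mapsto|t+\bar z_i|-|t|$ is $2$-Lipschitz and bounded in absolute value by $\lambda$. Using primes for a second index $(x',b')$, we obtain

$$|\bar\Delta_i-\bar\Delta_i'|\le|\langle z_i,x-x'\rangle|+2\min\{|t_i-t_i'|,\lambda\}.$$

With $\varrho^2=\frac1n\sum_i(t_i-t_i')^2$, this gives

$$\mathbb E(X-X')^2\le\frac2n\sum_i\langle z_i,x-x'\rangle^2+8\min\{\varrho,\lambda\}^2.$$

Let $Y$ be an independent centered Gaussian process with covariance $\lambda^2e^{-\varrho^2/\lambda^2}$. It exists because the Gaussian kernel is positive definite. Its increments satisfy

$$\min\{\varrho,\lambda\}^2\le\mathbb E(Y-Y')^2\le2\min\{\varrho,\lambda\}^2.$$

The Sudakov–Fernique inequality now yields

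$$\mathbb E\sup X\le\sqrt2\,\mathbb E_\xi\Big\|n^{-1/2}\sum_i\xi_iz_i\Big\|_q+\sqrt8\,\mathbb E\sup Y.$$

By Dudley's inequality and Lemma B.2,

$$\mathbb E\sup Y=O\Big(\int_0^\lambda\eta^{-p/2}\,d\eta\Big)=O(\lambda^{1-p/2}).$$

Divide by $\sqrt n$ and average over the sample. $\blacksquare$

### B.3 Summing the levels

Let $v^{(0)},\dots,v^{(T)}$ be random approximations of $u$, with $v^{(T)}=0$. Let $\mathbb E_{n}$ denote an average over $n$ independent copies. Our estimator is

$$\hat F(x,b)=\sum_{l=0}^{T-1}\mathbb E_{n_l}\Big[\phi_{[\tau b]}(\langle v^{(l)},x\rangle)-\phi_{[\tau b]}(\langle v^{(l+1)},x\rangle)\Big].\tag{4}$$

**Lemma B.4.** Suppose that $\sup_{x\in B_p}\mathbb E|\langle v^{(0)}-u,x\rangle|=O(\gamma)$. Suppose also that, for every $l<T$ and a suitable $\lambda$, the right side of (3) with $n=n_l$ is $O(\gamma_l)$ for both $z=v^{(l)}-u$ and $z=v^{(l+1)}-u$. Then $\|\hat F-F\|_\infty=O(\gamma)$ with probability at least $2/3$.

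*Proof.* The expectation of (4) telescopes to $\mathbb E\phi_{[\tau b]}(\langle v^{(0)},x\rangle)$, which is within $O(\gamma)$ of $F(x,b)$. Each bracket in (4) is a difference of two functions of the form $\Delta$. Lemma B.3 therefore gives

$$\mathbb E\|\hat F-\mathbb E\hat F\|_\infty=O\Big(\sum_l\gamma_l\Big)=O(\gamma).$$

Apply Markov's inequality. $\blacksquare$

## C Proofs of the upper bounds

Write $c_j=(\mathbb Eu_j^2)^{1/2}$, so that $\sum_jc_j^2\le1$. The *heaviest* coordinates are those with the largest $c_j$. Storing one value of $\tau$ takes at most $T\le(l+1)\theta_l^{-2}$ bits.

### C.1 Sketch for $\ell_1$ regularization

**Lemma C.1.** Let $p=1$, and let $J$ consist of the $\min\{d,\gamma^{-2}\}$ heaviest coordinates. There is an estimator (4) with $\|\hat F-F\|_\infty=O(\gamma)$ with probability at least $2/3$. Its vectors lie in $B_2$, are supported on $J$, and have $O(\gamma^{-3})$ nonzero entries in total. Given $J$, it can be stored in $O(\gamma^{-3})$ bits.

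*Proof.* For $j\notin J$ we have $c_j\le\gamma$. Replacing $u$ by $u_J$ thus changes $F$ by at most $\gamma$, so we assume that $u$ is supported on $J$.

For $l<T$, obtain $v^{(l)}$ by rounding each coordinate of $u$ toward zero to a multiple of $\theta_l$. Set $n_l=(l+1)^52^l/\gamma$.

Both error vectors on level $l$ satisfy $\|z\|_\infty\le2\theta_l$. Taking $\lambda=2\theta_l$ gives $R=0$. Given the sample, $\frac1{n_l}\sum_i\xi_iz_i$ has at most $4^T$ nonzero coordinates, each Gaussian with variance at most $4\theta_l^2/n_l$. Hence $W=O(\theta_l\sqrt{T/n_l})$. Since $T\theta_l\le l+1$, the right side of (3) is

$$O\Big(\sqrt{(l+1)\theta_l/n_l}\Big)=O(\gamma_l).$$

Also $\|v^{(0)}-u\|_\infty\le\gamma$, so Lemma B.4 applies.

The vector $v^{(l)}/\theta_l$ is integral and has squared Euclidean norm at most $m=\theta_l^{-2}$. Its $\ell_1$ norm and its number of nonzero entries are therefore at most $m$. The number of such vectors is at most

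$$\binom{2|J|+m}{m}\le(3e\,4^l)^m.$$

Thus both the number of entries and the number of bits are

$$O\Big(\sum_l(l+1)\,n_l\,\theta_l^{-2}\Big)=O\Big(\gamma^{-3}\sum_l(l+1)^62^{-l}\Big)=O(\gamma^{-3}).\qquad\blacksquare$$

### C.2 Sketch for $1<p<2$

We use the identities $1/\kappa=1/p-1/2=1/2-1/q$. For $l<T$, let $J_l$ consist of the $\min\{d,\lceil\theta_l^{-\kappa}\rceil\}$ heaviest coordinates, with ties broken consistently. Let $J_T=\emptyset$.

**Lemma C.2.** Let $1<p<2$. Given $J_0$ and shared randomness, $O(\gamma^{-p-2}+\gamma^{-\kappa})$ bits suffice to recover $F$ within $O(\gamma)$ with probability at least $2/3$.

*Proof.* Outside $J_l$ we have $c_j^2\le\theta_l^\kappa$. Consequently,

$$\sum_{j\notin J_l}c_j^q\le\theta_l^{\kappa(q-2)/2}=\theta_l^q.\tag{5}$$

*Encoding a point.* For $l<T$, extend $u_{J_l}$ by one extra coordinate to a unit vector $\bar u$. Take $m=\theta_l^{-2}$ fresh standard Gaussian vectors $G_1,\dots,G_m$ from the shared randomness. Store the signs of $\langle\bar u,G_r\rangle$, and decode

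$$v^{(l)}=\sqrt{\frac\pi2}\cdot\frac1m\sum_{r=1}^m\operatorname{sign}(\langle\bar u,G_r\rangle)\,(G_r)_{J_l}.$$

By rotation invariance, $\mathbb E[v^{(l)}\mid u]=u_{J_l}$.

*Moments of the error.* Let $z=v^{(l)}-u$ and $x\in B_p\subseteq B_2$. Given $u$, the variance of $\langle v^{(l)},x\rangle$ is at most $\pi\theta_l^2/2$. By Minkowski's inequality, Hölder's inequality and (5),

$$\big(\mathbb E\langle u-u_{J_l},x\rangle^2\big)^{1/2}\le\sum_{j\notin J_l}c_j|x_j|\le\theta_l.$$

Therefore

$$\mathbb E\langle z,x\rangle^2\le3\theta_l^2.\tag{6}$$

For $j\in J_l$, Rosenthal's inequality (Lemma E.2), conditional on $u$, gives $\mathbb E|z_j|^q=O(\theta_l^q)$. Applying it again, to $n$ independent copies, gives

$$\mathbb E\Big|\frac1n\sum_i\xi_iz_{ij}\Big|^q=
\begin{cases}
O(\theta_l^q\,n^{-q/2}),&j\in J_l,\\
O(c_j^q\,n^{-q/2}+n^{1-q}\,\mathbb E|u_j|^q),&j\notin J_l.
\end{cases}$$

Sum over $j$, using (5), $\|u\|_q\le1$ and $|J_l|\le2\theta_l^{-\kappa}$. Since $1-\kappa/q=2-\kappa/2$, we obtain

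$$W=O\big(\theta_l^{2-\kappa/2}n^{-1/2}+n^{-1/p}\big).\tag{7}$$

The same calculations prove (6) and (7) for $l=T$, where $z=-u$.

*Sample sizes.* On level $l$, choose

$$\lambda=\theta_l^2/\gamma_l,\qquad n_l=\big\lceil\gamma_l^{-2}\big(\lambda^{2-p}+\theta_l^{4-\kappa}\big)\big\rceil.$$

By (6) and $(|t|-\lambda)_+\le t^2/\lambda$, both error vectors have $R=O(\gamma_l)$. Since $\lambda\ge\gamma_l$, we have $n_l\ge\gamma_l^{-p}$, so (7) gives $W=O(\gamma_l)$. The first term of (3) is at most $\gamma_l$. Finally, (6) with $l=0$ bounds the bias. Thus Lemma B.4 applies.

*Counting bits.* Level $l$ takes $O((l+1)n_l\theta_l^{-2})$ bits, which is

$$O\Big((l+1)^7\big(2^{-(2p-2)l}\gamma^{-p-2}+2^{-(\kappa-2)l}\gamma^{-\kappa}\big)\Big).$$

Both series converge because $p>1$ and $\kappa>2$. Specifying each $J_{l+1}$ inside $J_l$ costs another $\sum_l|J_l|=O(\gamma^{-\kappa})$ bits. $\blacksquare$

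### C.3 Sketch for $\ell_2$ regularization

Here a single quantized sample suffices.

**Lemma C.3.** For $p=2$, one can store $F$ within $O(\gamma)$ using $O(\gamma^{-2}(d+\gamma^{-2}))$ bits.

*Proof.* Draw $n=\gamma^{-2}$ pairs $(u_i,\tau_i)$. We have

$$|\phi_b(t)-\phi_{b'}(t')|\le|t-t'|+2|b-b'|.$$

By symmetrization and Sudakov–Fernique, the expected uniform error of the empirical version of $F$ is at most a constant times

$$\mathbb E\Big\|\frac1n\sum_i\xi_iu_i\Big\|_2+\mathbb E\sup_b\frac1n\sum_i\xi_i[\tau_ib].$$

The first term is at most $n^{-1/2}$. The second is $O(n^{-1/2})$ by Dudley's inequality and Lemma B.2. Fix a sample with error $O(\gamma)$.

The matrix with rows $u_i/\sqrt n$ has Frobenius norm at most one. Apply Lemma B.1 in $\mathbb R^{n\times d}$ with the operator norm. By Lemma E.3, the matrix can be stored within operator norm $\gamma$ using $O((n+d)/\gamma^2)$ bits. The decoded points $\hat u_i$ satisfy $\frac1n\sum_i|\langle u_i-\hat u_i,x\rangle|\le\gamma$ for all $x\in B_2$. The values $\tau_i$ take at most $nT$ further bits. $\blacksquare$

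### C.4 Proof of the main upper bounds

*Proof of Theorem 3.1.* Choose $\gamma=\Theta(1/N)$ small enough that Lemma A.2 gives (1). Apply Lemma C.1, C.2 or C.3 according to $p$. For $p<2$, the retained set has $\Theta(N^\kappa)$ coordinates, so naming it costs $O(N^\kappa\log(ed/N^\kappa))$ bits. Storing $S$ costs $O(\log N)$ bits. Lemma A.3 removes the randomness. $\blacksquare$

*Proof of Theorem 3.2.* The vectors in Lemma C.1 lie in $B_2$, so identity (2) applies to each term of (4). The decoded function is therefore

$$\hat f_0(x)=g(0)+\sum\pm\frac{S\tau}{n_l}\,g_0(\langle v/\tau,x\rangle),$$

where the sum runs over all stored vectors $v$. Absorb the constant terms into the weight of one additional point, the origin. $\blacksquare$

## D Lower bounds

### D.1 Lower bounds on the number of bits

**Lemma D.1.** Let $c,C>0$ and $\varepsilon\le c/(5C)$. Consider $M$ distributions such that, for any two of them, some query $x$ satisfies

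$$|f_0(x)-f_0'(x)|\ge c,\qquad f_0(x),f_0'(x)\le C,\qquad\|x\|_p\le cN/5.$$

Then every sketch uses at least $\log_2M-1$ bits.

*Proof.* At this query, each distribution allows an error of at most $2c/5$. No decoded function is correct for both. Some fixing of the randomness succeeds on at least $2M/3$ distributions, and these need distinct strings. $\blacksquare$

In each application below, $c$ and $C$ depend only on $g$. The constant $c_0>0$ is chosen afterwards and is sufficiently small.

**Lemma D.2.** For $p<2$ and $d\ge N^\kappa$, sketching a single point requires $\Omega(N^\kappa\log(ed/N^\kappa))$ bits.

*Proof.* Let $m=\lfloor c_0N^\kappa\rfloor$. By Lemma E.4, there are at least $(d/4m)^{m/2}$ sets $I\subseteq\{1,\dots,d\}$ of size $m$ whose pairwise intersections are smaller than $m/2$. Associate with $I$ the point $\mathbf 1_I/\sqrt m$.

Fix $t_0$ with $g(t_0)\ne g(0)$. For $I\ne I'$, the query

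$$x=\frac{t_0\sqrt m}{|I\setminus I'|}\,\mathbf 1_{I\setminus I'}$$

gives the two points margins $t_0$ and $0$. It has $\|x\|_p\le2|t_0|m^{1/\kappa}$, so Lemma D.1 applies. $\blacksquare$

With $m=\lfloor d/8\rfloor$, the same queries have $\|x\|_2=O(1)$. Hence $\Omega(d)$ bits are also necessary for the ridge regularizer $\|x\|_2^2/k$.

For an $n\times D$ matrix $A$ with unit rows $A_i$, let $\mathcal P_A$ be uniform on the points $(e_i,A_i)/\sqrt2\in\mathbb R^{n+D}$. Write $f_0^A$ for its loss.

**Lemma D.3.** There are $\eta,c_1>0$, depending only on $g$, with the following property. For any two such matrices $A,A'$ and any $w\in\mathbb R^D$, put $h=(A-A')w$. Then some query $x$ satisfies

$$|f_0^A(x)-f_0^{A'}(x)|\ge\frac{c_1}n\sum_{i:\,|h_i|\le\eta}|h_i|.$$

At this query both losses are $O(1+\|h\|_1/n)$, and $\|x\|_p=O(n^{1/p}+\|A'w\|_p+\|w\|_p)$.

*Proof.* A nonnegative, nonconstant function on $\mathbb R$ is not affine. So $g$ has two points of differentiability $t_1,t_2$ with different derivatives. For suitable $\eta,c_1$ and all $|r|\le\eta$,

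$$\big|(g(t_1+r)-g(t_1))-(g(t_2+r)-g(t_2))\big|\ge2c_1|r|.$$

For $y\in\{t_1,t_2\}^n$, consider $x=\sqrt2\,(y-A'w,\,w)$. The margins are $y_i$ under $A'$ and $y_i+h_i$ under $A$. As $y$ varies, the difference

$$f_0^A(x)-f_0^{A'}(x)=\frac1n\sum_i\big(g(y_i+h_i)-g(y_i)\big)$$

takes two values at least $\frac{2c_1}n\sum_{|h_i|\le\eta}|h_i|$ apart. One of them has the required absolute value. The remaining bounds follow from the Lipschitz property and the triangle inequality. $\blacksquare$

*Proof of Theorem 3.3.* First let $p<2$. Given Lemma D.2, it remains to prove $\Omega(N^{p+2})$.

Put $n=\lfloor c_0N^p\rfloor$ and $D=\lfloor c_0N^2\rfloor$, so that $n+D\le d$. Lemma E.4 provides $e^{\Omega(nD)}$ matrices with entries $\pm D^{-1/2}$, any two of which differ in at least $nD/4$ entries. For two of them, choose a column $j$ with at least $n/4$ differences, and set $w=\frac\eta2\sqrt D\,e_j$.

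Then every $h_i$ lies in $\{0,\pm\eta\}$, at least $n/4$ of them are nonzero, and $\|A'w\|_\infty=\eta/2$. Lemma D.3 gives a constant gap and bounded losses at a query of norm $O(n^{1/p}+\sqrt D)$. Lemma D.1 yields $\Omega(nD)=\Omega(N^{p+2})$ bits.

Now let $p=2$. Put $n=\lfloor c_0N^2\rfloor$ and $D=d-n\ge d/2$. By Lemma E.3, at least half of the matrices with entries $\pm D^{-1/2}$ have operator norm at most an absolute constant $C_0$. Choose the family of Lemma E.4 within this half.

For two members, $H=A-A'$ satisfies $\|H\|_F^2\ge n$ and $\|H\|_{\mathrm{op}}\le2C_0$. Averaging over signs gives $\sigma\in\{\pm1\}^n$ with $\|H^\top\sigma\|_2^2\ge n$. Take $w=\alpha H^\top\sigma$ with $\alpha=\eta/(32C_0^4)$. Then

$$\|h\|_1\ge\langle\sigma,h\rangle\ge\alpha n,\qquad\sum_{|h_i|>\eta}|h_i|\le\frac{\|h\|_2^2}\eta\le\frac{16C_0^4\alpha^2n}\eta=\frac{\alpha n}2.$$

Moreover, $\|h\|_2$, $\|w\|_2$ and $\|A'w\|_2$ are all $O(\sqrt n)$. Lemmas D.3 and D.1 give $\Omega(nD)=\Omega(dN^2)$ bits. $\blacksquare$

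### D.2 Lower bound for nonnegative weights

Let $s$ be the largest integer for which $\delta=3\varepsilon\sqrt{s+2}$ satisfies

$$14\,\delta\,(s+1)^2\,2^{s/2}\le\tfrac1{10}.\tag{8}$$

Then $2^s=\Theta(\varepsilon^{-2}\log^{-5}(1/\varepsilon))$ and $\delta<1/100$. Put $\theta=10\delta/k$ and $D=\lfloor\theta^{-2}\rfloor$.

The instance has $k$ blocks of coordinates $(h,0),\dots,(h,s)$, for $1\le h\le k$, and $D$ further *light* coordinates. To draw a vector $a$, choose a block $h$ and a vector $y\in\{\pm1\}^s$ uniformly. Place $(1,y)$ in block $h$, zeros in the other blocks, and $\theta$ in every light coordinate. Let $\mathcal P$ be the law of $a/\sqrt{s+2}$. It is supported in the unit ball.

Suppose $(w_i,\tilde a_i)$ satisfies (1) with $w_i\ge0$. Let $M$ be the matrix with rows $\sqrt{s+2}\,w_i\tilde a_i$. We use the scaling reduction to ReLU from [DDK24, AMOP26]. Apply (1) at $\rho x$ and $-\rho x$, divide by $\rho$, let $\rho\to\infty$, and add the two estimates. Every coordinate of $a$ has mean absolute value at most $1/k$, so

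$$\big|\,\|Mx\|_1-\mathbb E|\langle a,x\rangle|\,\big|\le\varepsilon\Big(\mathbb E|\langle a,x\rangle|+\frac{2\sqrt{s+2}\,\|x\|_1}k\Big)\le\frac{\delta\|x\|_1}k.\tag{9}$$

Nonnegativity of the weights is what allows us to absorb them into $\|Mx\|_1$.

Write $\alpha_{ih}=M_{i,(h,0)}$ and $\alpha_i=(\alpha_{ih})_h$. Define $y^h(i)\in\{\pm1\}^s$ by $y^h(i)_r=\operatorname{sign}(\alpha_{ih}M_{i,(h,r)})$, with $\operatorname{sign}0=1$. Set

$$\nu_h(y)=k\sum_{i:\,y^h(i)=y}|\alpha_{ih}|.$$

We first show that the mass of each block is nearly uniform on the cube. The proof is a variant of the spectral argument of [LWW21].

**Lemma D.4.** For every $h$, we have $\sum_y|\nu_h(y)-2^{-s}|\le1/10$.

*Proof.* Abbreviate $m_{ir}=M_{i,(h,r)}$. For $r\ge1$, apply (9) to $e_{h,0}$, $e_{h,r}$ and $(e_{h,0}\pm e_{h,r})/2$. This gives

$$\sum_i|m_{i0}|\ge\frac{1-\delta}k,\qquad\sum_i|m_{ir}|\ge\frac{1-\delta}k,\qquad\sum_i\max\{|m_{i0}|,|m_{ir}|\}\le\frac{1+2\delta}k.$$

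Consequently,

$$\sum_i\big|m_{ir}-m_{i0}\,y^h(i)_r\big|=\sum_i\big||m_{ir}|-|m_{i0}|\big|\le\frac{6\delta}k.$$

Put $\omega=\nu_h-2^{-s}$. Combining the last bound with (9), every query $x=(x_0,x')$ supported on block $h$ satisfies

$$\Big|\sum_y\omega(y)\,|x_0+\langle y,x'\rangle|\Big|\le7\delta\|x\|_1.$$

Fix $y'\in\{\pm1\}^s$ and an integer $-1\le t\le s+1$. The query $x=(t-s/2,\,y'/2)$ has $\|x\|_1\le s+1$. Its margin at $y$ is $t-\operatorname{dist}(y,y')$, where dist denotes Hamming distance.

For integers $r$, the expression $\frac12|r+1|+\frac12|r-1|-|r|$ is the indicator of $r=0$. Hence the $\omega$-mass of every Hamming sphere is at most $14\delta(s+1)$ in absolute value. With $\mathrm i=\sqrt{-1}$, it follows that

$$\Big|\sum_y\mathrm i^{\operatorname{dist}(y,y')}\omega(y)\Big|\le14\delta(s+1)^2\qquad\text{for every }y'.$$

The matrix $(\mathrm i^{\operatorname{dist}(y,y')})_{y',y}$ is the $s$-th tensor power of $\begin{pmatrix}1&\mathrm i\\ \mathrm i&1\end{pmatrix}$, so it is $2^{s/2}$ times a unitary matrix. Therefore $\|\omega\|_2\le14\delta(s+1)^2$. The Cauchy–Schwarz inequality and (8) finish the proof. $\blacksquare$

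Next, rows can hardly be shared between blocks.

**Lemma D.5.** We have $\sum_i\|\alpha_i\|_\infty\ge1-3\delta$ and $\sum_i(\|\alpha_i\|_1-\|\alpha_i\|_\infty)\le4\delta$.

*Proof.* The queries $e_{h,0}$ give $\sum_i\|\alpha_i\|_1\le1+\delta$. For every sign vector $\sigma$, the query $\sum_h\sigma_he_{h,0}$ gives $\sum_i|\langle\alpha_i,\sigma\rangle|\ge1-\delta$. Averaging over $\sigma$ yields $\sum_i\|\alpha_i\|_2\ge1-\delta$. Both claims now follow from $2\|\alpha_i\|_2\le\|\alpha_i\|_1+\|\alpha_i\|_\infty$. $\blacksquare$

*Proof of Theorem 3.4.* Fix a light coordinate $j$, and let $I_j=\{i:M_{ij}\ne0\}$. The query $x=e_j/\theta-\sum_he_{h,0}$ is orthogonal to every data point. By (9),

$$\sum_{i\notin I_j}\Big|\sum_h\alpha_{ih}\Big|\le\|Mx\|_1\le\frac1{10}+\delta.$$

Since $|\sum_h\alpha_{ih}|\ge2\|\alpha_i\|_\infty-\|\alpha_i\|_1$, Lemma D.5 implies

$$\sum_{i\in I_j}\|\alpha_i\|_\infty\ge\frac9{10}-8\delta\ge\frac45.$$

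Assign row $i$ to the cell $(h,y^h(i))$, where $h$ maximizes $|\alpha_{ih}|$. The rows in $I_j$ occupy a set $\mathcal C$ of at most $|I_j|$ cells. By Lemma D.4,

$$\frac45\le\frac1k\sum_{(h,y)\in\mathcal C}\nu_h(y)\le\frac{|I_j|}{k2^s}+\frac1{10}.$$

So each light column has at least $0.7\,k2^s$ nonzero entries. There are $D=\Theta\big(k^2/(\varepsilon^2\log(1/\varepsilon))\big)$ light columns, which gives $\Omega\big(k^3/(\varepsilon^4\log^6(1/\varepsilon))\big)$ entries in total. $\blacksquare$

## E Technical lemmas

We use the following standard results.

**Lemma E.1** ([LT91, Ver18]).

1. *Symmetrization.* For independent copies $\psi_i$ of an integrable random function $\psi$,
$$\mathbb E\sup_t\Big|\frac1n\sum_i\psi_i(t)-\mathbb E\psi(t)\Big|\le\sqrt{2\pi}\,\mathbb E\sup_t\Big|\frac1n\sum_i\xi_i\psi_i(t)\Big|.$$
2. *Contraction.* If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$ and $U\subseteq\mathbb R^n$ is bounded, then
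$$\mathbb E\sup_{t\in U}\Big|\sum_i\xi_i\varphi(t_i)\Big|\le2\,\mathbb E\sup_{t\in U}\Big|\sum_i\xi_it_i\Big|.$$
3. *Sudakov–Fernique.* If centered separable Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
4. *Dudley.* If $\mathcal N(\eta)$ is the covering number in the canonical metric of such a process $Y$, then $\mathbb E\sup Y=O\big(\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta\big)$.

**Lemma E.2** ([Ros70]). For $2\le q<\infty$ and independent centered random variables $Y_i$,

$$\mathbb E\Big|\sum_iY_i\Big|^q\le C_q\Big(\Big(\sum_i\mathbb EY_i^2\Big)^{q/2}+\sum_i\mathbb E|Y_i|^q\Big).$$

**Lemma E.3** ([Ver18, Section 4.4]). An $n\times D$ matrix of independent standard Gaussians, or of independent uniform signs, has expected operator norm $O(\sqrt n+\sqrt D)$.

**Lemma E.4.**

1. For integers $1\le m<d$, there are at least $(d/4m)^{m/2}$ subsets of $\{1,\dots,d\}$ of size $m$ whose pairwise intersections are smaller than $m/2$.
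2. Every set containing at least half of $\{\pm1\}^m$ contains at least $\frac12e^{m/8}$ points at pairwise Hamming distance at least $m/4$.

*Proof.* The first part is [FR13, Lemma 10.12]. For the second, select points greedily. By Hoeffding's inequality, each selection excludes at most an $e^{-m/8}$ fraction of the cube. $\blacksquare$
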